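\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bon}{\mathrm{bon}}

\begin{document}

\title{\LARGE \bf The Optimal Trade-off Between Regret and Communication\\ in Multi-Agent Stage-wise Conservative Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A networked recommender has to keep every recommendation acceptable, even when its nodes can rarely exchange data. We study $N$ heterogeneous agents on a graph of diameter $D$ that solve a $d$-dimensional linear bandit and must earn, in each of $T$ rounds, a fraction $1-\alpha$ of a baseline reward. Afsharrad, Moradipari and Lall obtained regret $\tilde O(d\sqrt{T/N})$ times a network factor, with order $T$ rounds of communication. We give an algorithm, MA-SCE (Multi-Agent Stage-wise Conservative Elimination), whose regret at fixed noise level and confidence is $O(d\sqrt{T/N}+d^2/(Nm^2)+D+d)$, where $m$ is the safety margin. It uses $O(\log\log(NT))$ consensus phases. More generally, we determine the minimax regret for every budget of $M$ consensus phases, in closed form. The upper and lower bounds agree up to a universal constant when $d\ge5$ and the failure probability lies between $e^{-d}$ and $1/(10(M+1))$. The formula shows that (i) under any fixed budget, safety multiplies the leading regret term; (ii) safety raises the number of phases needed for optimal regret by a factor of $\log3/\log(3/2)\approx2.71$ in the worst case; and (iii) order $D\log\log T$ communication rounds are necessary on every graph, even with unbounded messages, for a guarantee that holds whichever agent selects the actions.
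\end{abstract}

\section{Introduction}

In a stochastic linear bandit, a learner repeatedly picks a vector and receives a noisy linear function of it. In the stage-wise conservative version \cite{khezeli,moradipari}, each action must also earn nearly as much as the action of a baseline policy. Afsharrad, Moradipari and Lall \cite{source} posed this problem on a network. Each of $N$ agents has its own reward parameter, both regret and safety refer to the average parameter, and time spent communicating is charged as regret. Their algorithm MA-SCLUCB has regret
\begin{equation}\label{eq:old}
\tilde O\Big(\frac{d\sqrt T}{\sqrt N}\Big(1+\frac{\log(NT)}{\sqrt{\log(1/|\lambda_2|)}}\Big)\Big),
\end{equation}
where $\lambda_2$ is the second eigenvalue of the gossip matrix \cite[Theorem 2]{source}. It runs a consensus phase for every sample that it uses.

We ask how small the regret can be when only $M$ consensus phases are allowed. Safety and communication interact in this question. The network may move away from the baseline only as far as its pooled data justify. A short move yields a weak signal, and the permitted move grows only after the next consensus. A recommender that merges its regional logs once a week is in this position: last week's data cap the size of this week's experiment.

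We answer the question for every $M$, with an algorithm (Theorem~\ref{thm:upper}) and a matching lower bound (Theorem~\ref{thm:lower}). With doubly logarithmically many phases, the algorithm removes the network factor and all logarithms of $T$ from \eqref{eq:old}. With fewer phases, the optimal regret has exponents that do not occur in unconstrained batched bandits.

\subsection{Previous work}

\textbf{Batched Bandits.}
Without constraints, $O(\log\log T)$ policy updates suffice for near-optimal regret \cite{cds}. With $M+1$ batches, the minimax regret of multi-armed bandits grows as $T^{1/(2-2^{-M})}$ \cite{perchet,gao}. Gao et al.\ \cite{gao} handle adaptively chosen batch lengths by comparing a reference instance with one alternative per scale, and our lower bound follows that plan. Our reference instance must in addition make fast exploration unsafe at all scales simultaneously.

\textbf{Linear Stochastic Bandits.}
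Optimism gives regret $\tilde O(d\sqrt T)$ \cite{abbasi}. We use phased elimination with optimal designs \cite{lsw}, which also underlies batched linear bandit algorithms \cite{ruan}. Lemma~\ref{lem:code} bounds likelihood ratios by a Gaussian mixture, as in \cite{abbasi}. The same device gives an adaptive decoding bound in \cite[Lemma 3]{quasi}. The second half of Lemma~\ref{lem:code} hides the optimal value from the learner, by an argument in the spirit of channel resolvability \cite{hanverdu}. Estimation of the optimal value is studied for its own sake in \cite{value}.

\textbf{Conservativeness.}
Cumulative baseline constraints appear in \cite{wu,kazerouni}, and stage-wise ones in \cite{khezeli,moradipari}. We take from the latter the idea of mixing an exploratory action with the baseline. Safe phased elimination appears in \cite{hutchinson} and, with logarithmically many policy updates, in \cite{zhu}. Lin and Moothedath \cite{lin} use doubly logarithmically many epochs in a multi-task conservative problem with Gaussian features. We know of no earlier lower bound that couples the safety margin with the number of updates.

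\textbf{Multi-agent Stochastic Bandits.}
For agents with a common parameter, accelerated gossip makes the network cost additive \cite{martinez}, and decentralized linear bandits with a safety constraint are treated in \cite{amani}. Distributed elimination needs little communication in unconstrained problems \cite{wang,amani2}. For the heterogeneous stage-wise problem, \eqref{eq:old} is the best published bound that we know of.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $V^\dagger$ for the pseudoinverse. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences.

\begin{definition}[Sub-Gaussian Random Variable]
A centered random variable $X$ is $R$-sub-Gaussian if $\E e^{\lambda X}\le e^{\lambda^2R^2/2}$ for every real $\lambda$.
\end{definition}

We use four published facts.
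\begin{enumerate}
\item[(F1)] \cite{kw} If a compact set $Z$ spans $\reals^k$, there is a finitely supported distribution $\pi$ on $Z$ such that $A=\sum_z\pi(z)zz^\top$ is invertible and $z^\top A^{-1}z\le k$ on $Z$, with equality on the support of $\pi$.
\item[(F2)] \cite{bss} If $\sum_i v_iv_i^\top=I_k$, there are scalars $s_i\ge0$, at most $4k$ of them nonzero, with $I_k\preceq\sum_is_iv_iv_i^\top\preceq9I_k$.
\item[(F3)] \cite[Ch.~13]{dgl} As $f$ ranges over a $k$-dimensional vector space of functions, the sets $\{f>0\}$ cut out at most $(n+1)^k$ subsets of any $n$ points.
\item[(F4)] \cite{peleg} In a synchronous network of diameter $D$ with a designated root, a breadth-first tree can be built, and its height and a common finishing time announced to all nodes, in $O(D)$ rounds with one scalar per link and direction in each round.
\end{enumerate}

\section{Problem Formulation}\label{sec:problem}

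The model is that of \cite{source}, with a budget on communication added.

\subsection{Network Structure}
The agents $1,\dots,N$ are the vertices of a connected undirected graph of diameter $D$. Each knows its label, its neighbors and $N$. For comparison with \cite{source}, let $W$ be a doubly stochastic matrix supported on the edges and the diagonal, with second largest eigenvalue modulus $|\lambda_2|$. Our algorithm uses neither $W$ nor $|\lambda_2|$.

\subsection{Local Bandit Problems}
The action set $\calX\subset\reals^d$ is known, compact and convex. When the network plays $x_t\in\calX$, agent $i$ observes
\[
r^i_t=x_t^\top\theta^i_*+\eta^i_t ,
\]
where $\theta_*^i$ is unknown and $\eta_t^i$ is noise.

\subsection{Global Objective and Conservative Constraints}
The global parameter is $\theta=\frac1N\sum_i\theta^i_*$. At the start of round $t$, all agents learn a baseline action $x_{b,t}\in\calX$ and its reward $r_{b,t}=x_{b,t}^\top\theta$. The baseline may depend on the past. Given $\alpha\in(0,1)$, the action $x_t$ is \emph{safe} if
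\begin{equation}\label{eq:safe}
x_t^\top\theta\ge(1-\alpha)r_{b,t}.
\end{equation}

\subsection{Action Selection Protocol}
In round $t$ a selected agent $a(t)$ announces $x_t$ and whether the round is a \emph{communication round}. All agents play $x_t$ and observe their rewards. In a communication round, neighbors then exchange messages. We measure communication in two ways.

\begin{definition}[Communication Budgets]\label{def:budget}
An \emph{$M$-phase algorithm} has times $0=t_0<t_1<\dots<t_{K+1}=T$, with $K\le M$ and $t_1\ge\min\{D,T\}$. For each $s\le K$, the time $t_{s+1}$ and the actions in $(t_s,t_{s+1}]$ depend only on a random seed, the baseline, and the rewards of all agents up to round $t_s$.

A \emph{$Q$-round protocol} is any decentralized algorithm with at most $Q$ communication rounds. Its messages are unrestricted, and its guarantees must hold for every sequence $a(1),\dots,a(T)$.
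\end{definition}

The times $t_1,\dots,t_K$ are the ends of the consensus phases and may be chosen adaptively. The condition on $t_1$ reflects that data need $D$ rounds to cross the graph. MA-SCLUCB, with its randomly selected agents, is an $M$-phase algorithm with one phase per episode. Both definitions prevent agents from taking turns to broadcast data in the digits of their actions, which would make a communication budget meaningless.

\subsection{Objective}
Let $x^*$ maximize $x^\top\theta$ over $\calX$ and let $r^*=x^{*\top}\theta$. The regret is $\calR(T)=\sum_{t\le T}(r^*-x_t^\top\theta)$, communication rounds included. An algorithm is \emph{$(B,\delta)$-valid} if, on every instance that meets the assumptions below, with probability at least $1-\delta$ all its actions are safe and $\calR(T)\le B$.

\subsection{Assumptions}

\begin{assumption}[Sub-Gaussian Noise]\label{ass:noise}
Given the past and $x_t$, the variables $\eta^1_t,\dots,\eta^N_t$ are independent, centered and $R$-sub-Gaussian, for a known $R>0$.
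\end{assumption}

\begin{assumption}[Bounded Range]\label{ass:range}
For all $x,x'\in\calX$, $|(x-x')^\top\theta|\le1$.
\end{assumption}

\begin{assumption}[Baseline Bound]\label{ass:base}
A number $r_l\in(0,1]$ with $r_{b,t}\ge r_l$ for all $t$ is known.
\end{assumption}

Independence across agents is also used in \cite{source}, where the average noise is taken to be $R/\sqrt N$-sub-Gaussian. The other two assumptions are weaker than those of \cite{source}. In particular, we need no bounds on norms or on the suboptimality of the baseline. We set
\[
m=\alpha r_l\in(0,1),\qquad h_0=\frac{R^2d^2}{N},\qquad h_\delta=\frac{R^2d\,(d+\log(1/\delta))}{N}.
\]

\section{Algorithm Description}\label{sec:algorithm}

MA-SCE takes a budget $M\ge1$ and a failure probability $\delta\in(0,1)$. Its schedule is built from the function
\begin{equation}\label{eq:Phi}
\Phi_M(h)=h\,\max_{j\in[M]}\Big[(T/h)^{2^M}\,m^{-2(3^j-2^j)}\Big]^{1/(2^{M+1}+3^j-2^{j+1})},
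\end{equation}
which will turn out to be the optimal regret. In this section $h=h_\delta$ and $\Phi=\Phi_M(h)$. If $T\le h/m^2$, the network plays the baseline throughout. Assume from now on that $T>h/m^2$.

\subsection{Episode Structure}
All agents hold the same active set $\calX_s\subseteq\calX$ and the same lower bound $\ell_s$ on the rewards in it. Initially $\calX_0=\calX$ and $\ell_0=-\infty$. Episode $s$ consists of an exploration phase and a consensus phase. It reduces the bound on the suboptimality of active actions from $\epsilon_{s-1}$ to $\epsilon_s$. Define
\begin{equation}\label{eq:Gamma}
\rho(\epsilon)=\min\Big\{1,\frac m\epsilon\Big\},\qquad
\Gamma(\epsilon,\epsilon')=\frac{h\,\epsilon}{\rho(\epsilon)^2\epsilon'^2}
=\max\Big\{\frac{h\epsilon}{\epsilon'^2},\frac{h\epsilon^3}{m^2\epsilon'^2}\Big\}.
\end{equation}
An $\epsilon$-optimal action can safely be given weight $\rho(\epsilon)$ in a mixture with the baseline. Up to constants, $\Gamma(\epsilon,\epsilon')$ is the regret paid to pass from accuracy $\epsilon$ to accuracy $\epsilon'$ in one episode. Paying $\Phi$ in every episode gives the sequence
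\begin{equation}\label{eq:orbit}
e_0=1,\qquad \Gamma(e_{s-1},e_s)=\Phi,\quad e_s>0\qquad(s\in[M]).
\end{equation}
To avoid losing a factor $M$, we tilt this sequence. Set $\epsilon_0=1$ and
\begin{equation}\label{eq:schedule}
\epsilon_s=\begin{cases}\max\{m,4^{-s}e_s\},&e_s>m,\\ \min\{m,4^{M-s}e_s\},&e_s\le m,\end{cases}
\qquad
w_s=\begin{cases}2^{-s-2},&e_s>m,\\ 1/4,&e_s\le m<e_{s-1},\\ 2^{s-M-2},&e_{s-1}\le m.\end{cases}
\end{equation}
Only the episodes in $\calS=\{s\in[M]:\epsilon_s<\epsilon_{s-1}\}$ are run. For these, let
\begin{equation}\label{eq:ns}
n_s=\frac{256\,h}{w_s\,\rho(\epsilon_{s-1})^2\,\epsilon_s^2}.
\end{equation}

\subsection{Information Flow and Estimation}
In episode $s$ the agents go through a common list of targets $z_t\in\calX_{s-1}$, given by Lemma~\ref{lem:design} below with $n=n_s$. The action has the form $x_t=(1-\rho_t)x_{b,t}+\rho_tz_t$.

\textbf{Least Squares Estimation.} With sums taken over the exploration phase of the episode, put
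\begin{equation}\label{eq:ls}
Y^i_s=\sum_tz_t\,\frac{r^i_t-(1-\rho_t)r_{b,t}}{\rho_t},\qquad
V_s=\sum_tz_tz_t^\top,\qquad
\hat\theta_s=V_s^\dagger\,\frac1N\sum_{i=1}^NY_s^i .
\end{equation}
Agent $i$ computes $Y_s^i$ locally. Only the average of these vectors requires communication.

\textbf{Elimination.} With $\hat r_s=\max_{x\in\calX_{s-1}}x^\top\hat\theta_s$, the agents set
\begin{equation}\label{eq:elim}
\calX_s=\{x\in\calX_{s-1}:x^\top\hat\theta_s\ge\hat r_s-\epsilon_s/2\},\qquad \ell_s=\hat r_s-3\epsilon_s/4 .
\end{equation}

\subsection{Action Selection}
While the current state is $(\calX_s,\ell_s,\epsilon_s)$, a target $z_t\in\calX_s$ is turned into the action
\begin{equation}\label{eq:play}
x_t=(1-\rho_t)x_{b,t}+\rho_tz_t,\qquad
\rho_t=\begin{cases}1,&\ell_s\ge r_{b,t},\\ \rho(\epsilon_s),&\text{otherwise.}\end{cases}
\end{equation}
This action lies in $\calX$ by convexity. All choices follow fixed measurable rules, so every agent would announce the same action.

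\subsection{Communication Protocol}
The first consensus phase builds a breadth-first tree rooted at agent 1. Each phase sends partial sums of the vectors $Y^i_s$ up the tree, one coordinate at a time, and then sends their average down. Meanwhile the network keeps its target fixed and discards the rewards. Algorithm~\ref{alg:main} collects the steps.

\begin{algorithm}
\caption{MA-SCE: Multi-Agent Stage-wise Conservative Elimination (stopped after round $T$)}\label{alg:main}
\begin{algorithmic}[1]
\Require $\calX,T,M,\delta,\alpha,r_l,R,N$
\State If $T\le h_\delta/m^2$, play the baseline in every round and stop
\State Compute \eqref{eq:orbit}--\eqref{eq:ns}; set $\calX_0\gets\calX$, $\ell_0\gets-\infty$
\For{$s=1,\dots,M$}
  \If{$s\notin\calS$}
    \State $(\calX_s,\ell_s)\gets(\calX_{s-1},\ell_{s-1})$
  \Else
    \State \textbf{Exploration Phase:} play \eqref{eq:play}, in state $s-1$, for each target in the list for $(\calX_{s-1},n_s)$
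    \State \textbf{Consensus Phase:} average the $Y_s^i$, while playing \eqref{eq:play} with a fixed target in $\calX_{s-1}$
    \State Compute $\hat\theta_s$, $\calX_s$ and $\ell_s$ from \eqref{eq:ls} and \eqref{eq:elim}
  \EndIf
\EndFor
\State Play \eqref{eq:play}, in state $M$, with a fixed target in $\calX_M$
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}

We first show that MA-SCE is safe and bound its regret. We then show that no algorithm with the same budget does better.

\subsection{Main Results}

\begin{lemma}[Exact Consensus]\label{lem:consensus}
A consensus phase gives every agent the exact average in at most $C(D+d)$ rounds, with one scalar per link and direction in each round. If $W$ is symmetric and $0<|\lambda_2|<1$, then $D\le\lceil\log(2N)/\sqrt{2\log(1/|\lambda_2|)}\rceil$, which is the length of the shortest consensus phase of MA-SCLUCB.
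\end{lemma}

\begin{lemma}[Short Designs]\label{lem:design}
For every nonempty compact $Z\subset\reals^d$ and real $n>0$, there is a list of at most $9n+4d$ points $z_t\in Z$ such that $V=\sum_tz_tz_t^\top$ has range $\mathrm{span}(Z)$ and $z^\top V^\dagger z\le d/n$ for all $z\in Z$.
\end{lemma}

\begin{theorem}[Safety and Per-Round Regret]\label{thm:safe}
With probability at least $1-\delta$, every action of MA-SCE is safe, and every action played in state $s$ satisfies $r^*-x_t^\top\theta\le\epsilon_s$.
\end{theorem}

\begin{lemma}[Cost of the Schedule]\label{lem:schedule}
Let $h>0$, $T>h/m^2$ and $\Phi=\Phi_M(h)$.
\begin{enumerate}
\item[(i)] The sequence \eqref{eq:orbit} is strictly decreasing, and $Te_M=\Phi$.
\item[(ii)] The sequence $\epsilon_s$ in \eqref{eq:schedule} is nonincreasing, $1\in\calS$, $\sum_sw_s\le1$, and
\[
T\epsilon_M\le\Phi,\qquad \sum_{s\in\calS}\epsilon_{s-1}\le4,\qquad
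\sum_{s\in\calS}\frac{\Gamma(\epsilon_{s-1},\epsilon_s)}{w_s}\le1024\,\Phi .
\]
\end{enumerate}
\end{lemma}

\begin{theorem}[High-Probability Regret of MA-SCE]\label{thm:upper}
Let $M\ge1$ and $\delta\in(0,1)$. MA-SCE is an $M$-phase algorithm with at most $CM(D+d)$ communication rounds. For every sequence of selected agents, with probability at least $1-\delta$, all its actions are safe and
\[
\calR(T)\le C\min\{T,\ \Phi_M(h_\delta)+D+d\}.
\]
\end{theorem}

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Fix any connected graph and any $T,R,\alpha,r_l$. Let $d\ge5$, $M\ge1$ and $\delta\le1/(10(M+1))$. Consider an $M$-phase algorithm or, if $N\ge2$, a $Q$-round protocol with $Q\le MD/2$. If it is $(B,\delta)$-valid, then
\[
B\ge c\min\{T,\ \Phi_M(h_0)+D+d\}.
\]
The hard instances have Gaussian noise, a constant baseline with reward $r_l$, norms $\|x\|\le2$ and $\|\theta_*^i\|\le4$, and global rewards within $1/4$ of $r_l$. For $r_l\in[1/4,3/4]$ they therefore satisfy all the assumptions of \cite{source}.
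\end{theorem}

Each term of \eqref{eq:Phi} is proportional to a power of $h$ with exponent in $(0,1)$. The two theorems thus differ by a factor of at most $C(1+\log(1/\delta)/d)$, whatever the values of $T$, $N$, $M$ and $m$.

\begin{corollary}[Communication Needed for Optimal Regret]\label{cor:rounds}
Let $\chi=\log3/\log(3/2)=2.709\ldots$
\begin{enumerate}
\item[(i)] With $M=\lceil\chi\log_2\log_2\max\{4,T/h_\delta\}\rceil$, with probability at least $1-\delta$, MA-SCE is safe and
\begin{equation}\label{eq:new}
\calR(T)\le C\Bigg[R\sqrt{\frac{d(d+\log\frac1\delta)\,T}{N}}+\frac{R^2d(d+\log\frac1\delta)}{N\alpha^2r_l^2}+D+d\Bigg].
\end{equation}
\item[(ii)] In the setting of Theorem~\ref{thm:lower}, suppose that $T\ge2h_0$ and $B\le A\sqrt{h_0T}$ with $A\ge1$. Then $M\ge\log_2\log_2(T/h_0)-C_A$, where $C_A$ depends only on $A$. If $T=h_0/m^4$, then $M\ge\chi\log_2\log_2(T/h_0)-C_A$.
\end{enumerate}
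\end{corollary}

\textbf{Orders of Magnitude and Intuition.}
By \eqref{eq:orbit}, an episode maps accuracy $e$ to $e^{3/2}\sqrt{h/(m^2\Phi)}$ while $e>m$, and to $e^{1/2}\sqrt{h/\Phi}$ afterwards. The second map is the familiar one from batched bandits. The first is caused by the constraint and produces the powers of $3$ in \eqref{eq:Phi}. The index $j$ there counts the episodes spent under the first map.

\textbf{Network advantage.}
The whole $\sqrt T$ term of \eqref{eq:new} scales as $1/\sqrt N$. The confidence radius in \cite{source} contains regularization and consensus terms that do not shrink with $N$, so the explicit bound there keeps a term of order at least $\sqrt{dT}$.

\textbf{Communication price.}
The graph enters \eqref{eq:new} only through the additive term $D$, which is at most the length of a single consensus phase of MA-SCLUCB. The number of communication rounds falls from order $T$ to $O((D+d)\log\log(T/h_\delta))$. Corollary~\ref{cor:rounds}(ii), with $M=\max\{1,\lceil2Q/D\rceil\}$, shows that $\Omega(D\log\log(T/h_0))$ rounds are necessary for regret $O(\sqrt{h_0T})$ when $\delta\le c/\log\log(T/h_0)$.

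\textbf{Price of safety.}
With enough phases, safety costs an additive $h_\delta/m^2$. The corresponding term in \cite{source} carries the network factor and can grow as $m^{-4}$. With $M$ fixed, safety is no longer a lower-order cost: the term $j=1$ of \eqref{eq:Phi} is already the unconstrained rate multiplied by $m^{-2/(2^{M+1}-1)}$.

\subsection{Proofs}

\textbf{Proof of Lemma~\ref{lem:consensus}.}
Build the tree by (F4), and let $H\le D$ be its height. An agent at depth $l\ge1$ sends coordinate $k$ of its subtree sum in round $H-l+k$. It received that coordinate from its children one round earlier. The root has the total after $H+d-1$ rounds, and broadcasting the average takes as long. In particular, a phase lasts at least $2H\ge D$ rounds.

The diameter bound is the Chebyshev argument of \cite{cfm}. Let $q$ be the stated integer, $P_q$ the Chebyshev polynomial of degree $q$, and $A=P_q(W/|\lambda_2|)/P_q(1/|\lambda_2|)$. Since $\cosh x\le e^{x^2/2}$, we have $\operatorname{arccosh}(1/|\lambda_2|)\ge\sqrt{2\log(1/|\lambda_2|)}$. Hence
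\[
\|A-\mathbf 1\mathbf 1^\top/N\|_{\mathrm{op}}\le1/P_q(1/|\lambda_2|)<2e^{-q\sqrt{2\log(1/|\lambda_2|)}}\le1/N .
\]
So $A$ has no zero entry. As $A$ is a polynomial of degree $q$ in $W$, it follows that $D\le q$. \hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:design}.}
Work in $\mathrm{span}(Z)$, of dimension $k\le d$; the case $k=0$ is trivial. Take $\pi$ and $A$ from (F1), and apply (F2) to the vectors $\sqrt{\pi(z)}A^{-1/2}z$. Their squared norms are $k\pi(z)$, so taking traces gives $\sum_zs_z\pi(z)\le9$. List each $z$ exactly $\lceil ns_z\pi(z)\rceil$ times. The list has at most $9n+4k$ entries, and $V\succeq nA$. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:safe}.}
We use $\sum_sw_s\le1$, $1\in\calS$ and the monotonicity of $\epsilon_s$ from Lemma~\ref{lem:schedule}, which is proved independently below.

\emph{Estimation.} Condition on the history at the start of an episode $s\in\calS$ that ends by round $T$. The targets are then fixed. Let $\bar\eta_t=\frac1N\sum_i\eta_t^i$ and $\zeta=(V_s^\dagger)^{1/2}\sum_tz_t\bar\eta_t/\rho_t$. By \eqref{eq:ls} and Lemma~\ref{lem:design}, every $x\in\calX_{s-1}$ satisfies
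\[
|x^\top(\hat\theta_s-\theta)|=|x^\top(V_s^\dagger)^{1/2}\zeta|\le\sqrt{d/n_s}\,\|\zeta\| .
\]
Each $\rho_t$ is determined before the noise of round $t$ and is at least $\rho:=\rho(\epsilon_{s-1})$. For a unit vector $u$ we have $\sum_t(u^\top(V_s^\dagger)^{1/2}z_t)^2\le1$. Iterating Assumption~\ref{ass:noise} shows that $u^\top\zeta$ is $R/(\rho\sqrt N)$-sub-Gaussian. Take a union bound over a $1/2$-net of the unit sphere with at most $5^d$ points. With probability at least $1-\delta w_s$,
\[
\|\zeta\|^2\le\frac{8R^2}{N\rho^2}\Big(2d+\log\frac1{\delta w_s}\Big)\le\frac{16\,h_\delta}{d\,w_s\rho^2},
\]
where we used $\log(1/w_s)\le1/w_s-1$. By \eqref{eq:ns}, this gives
\begin{equation}\label{eq:acc}
|x^\top(\hat\theta_s-\theta)|\le\epsilon_s/4\qquad\text{for all }x\in\calX_{s-1}.
\end{equation}
With probability at least $1-\delta$, \eqref{eq:acc} holds in all completed episodes. We work on this event.

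\emph{Active sets.} We claim that in each state $s\ge1$,
\begin{equation}\label{eq:inv}
x^*\in\calX_s,\qquad z^\top\theta\ge\ell_s\ge r^*-\epsilon_s\quad\text{for all }z\in\calX_s .
\end{equation}
Let $s\in\calS$ and suppose that $x^*\in\calX_{s-1}$. By \eqref{eq:acc}, $|\hat r_s-r^*|\le\epsilon_s/4$. Thus $x^{*\top}\hat\theta_s\ge\hat r_s-\epsilon_s/2$ and $\ell_s\ge r^*-\epsilon_s$. Every $z\in\calX_s$ has $z^\top\theta\ge\hat r_s-3\epsilon_s/4=\ell_s$. Skipped episodes change nothing and episode 1 is not skipped, so \eqref{eq:inv} follows by induction.

\emph{Safety and regret.} In state $s$ the target satisfies $z_t^\top\theta\ge r^*-\epsilon_s$. For $s=0$ this is Assumption~\ref{ass:range}. If $\ell_s\ge r_{b,t}$, then $x_t=z_t$ earns at least $r_{b,t}$ and has regret at most $\epsilon_s$. Otherwise
\[
x_t^\top\theta\ge r_{b,t}-\rho(\epsilon_s)\epsilon_s\ge r_{b,t}-m\ge(1-\alpha)r_{b,t}.
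\]
In this case $r_{b,t}\ge r^*-\epsilon_s$ as well, by \eqref{eq:inv} or, for $s=0$, by Assumption~\ref{ass:range}. So $x_t$ is a mixture of two $\epsilon_s$-optimal actions. \hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:schedule}.}
\emph{(i)} Let $\varphi=\Phi/h$. The term $j=M$ of \eqref{eq:Phi} gives
\begin{equation}\label{eq:lastterm}
\varphi\ge m^{-2}(Tm^2/h)^{(2/3)^M},
\end{equation}
so $m^2\varphi>1$. Put $f(e)=e^{3/2}/(m\sqrt\varphi)$ and $g(e)=\sqrt{e/\varphi}$. Then $e_s=\max\{f(e_{s-1}),g(e_{s-1})\}$, and $f(e)>g(e)$ exactly when $e>m$. Both maps are strictly increasing and $e_1<e_0$, so the sequence is strictly decreasing. It therefore applies $f$ for some number $j\in[M]$ of steps and $g$ afterwards. Any other choice of $j$ gives a value no larger, by monotonicity. Hence $e_M=\max_{j\in[M]}g^{M-j}(f^j(1))$, where powers denote iteration.

We have $f^j(1)=(m^2\varphi)^{1-(3/2)^j}$ and $g^l(e)=\varphi^{-1}(\varphi e)^{2^{-l}}$. Therefore
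\[
\Big(\frac{T\,g^{M-j}(f^j(1))}{\Phi}\Big)^{2^M}
=\frac{(T/h)^{2^M}m^{-2(3^j-2^j)}}{\varphi^{\,2^{M+1}+3^j-2^{j+1}}}.
\]
By \eqref{eq:Phi}, the maximum of the right side over $j$ equals 1.

\emph{(ii)} The monotonicity of $\epsilon_s$ and the inequalities $\epsilon_1<1$ and $\epsilon_M\le e_M$ follow from (i) and \eqref{eq:schedule}. The three kinds of weights sum to at most $1/4$, $1/4$ and $1/2$. The distinct values of $\epsilon_s$ above $m$ fall by a factor of at least 4 at each step, and so do those below $m$. Thus $\sum_{s\in\calS}\epsilon_{s-1}\le4/3+m+4m/3\le4$.

Now fix $s\in\calS$. There are three cases.
\begin{itemize}
\item If $e_s>m$, then $\epsilon_{s-1}=4^{1-s}e_{s-1}>m$ and $\epsilon_s\ge4^{-s}e_s$. So $\Gamma(\epsilon_{s-1},\epsilon_s)\le4^{3-s}\Phi$.
\item If $e_s\le m<e_{s-1}$, then $\epsilon_{s-1}\le e_{s-1}$ and $\epsilon_s\ge e_s$. So $\Gamma(\epsilon_{s-1},\epsilon_s)\le\Phi$.
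\item If $e_{s-1}\le m$, then $\epsilon_s=4^{M-s}e_s$ and $\epsilon_{s-1}\le\min\{m,4^{M-s+1}e_{s-1}\}$. So $\Gamma(\epsilon_{s-1},\epsilon_s)\le4^{1+s-M}\Phi$.
\end{itemize}
In each case $\Gamma(\epsilon_{s-1},\epsilon_s)\le1024\,w_s^2\Phi$. Divide by $w_s$ and sum. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:upper}.}
The claims on communication follow from Lemma~\ref{lem:consensus} and its proof. Assumption~\ref{ass:range} gives $\calR(T)\le T$. If $T\le h_\delta/m^2$, the baseline is safe, and the bound \eqref{eq:lastterm}, which holds for every $T$, gives $T\le\Phi_M(h_\delta)$. Otherwise Theorem~\ref{thm:safe} and Lemmas~\ref{lem:consensus} and~\ref{lem:design} give safety and
\[
\calR(T)\le\sum_{s\in\calS}\epsilon_{s-1}\big(9n_s+4d+C(D+d)\big)+T\epsilon_M .
\]
Since $\epsilon_{s-1}n_s=256\,\Gamma(\epsilon_{s-1},\epsilon_s)/w_s$, Lemma~\ref{lem:schedule}(ii) completes the proof. \hfill$\square$

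\medskip
The proof of Theorem~\ref{thm:lower} needs three more lemmas. The hard parameter encodes one unknown codeword at each of $M+1$ scales. Until the learner knows the codeword at scale $\epsilon$, it cannot safely move more than $O(m/\epsilon)$ from the baseline. It also cannot tell whether the baseline is optimal or loses order $\epsilon$ per round, so it must learn that codeword within $O(B/\epsilon)$ rounds. From here until the end of that proof, $h=h_0$ and $p=d-3\ge2$, and $\epsilon_k$ denotes a generic scale.

\begin{lemma}[Hidden Codeword]\label{lem:code}
There are a universal constant $C_1\ge1$ and disjoint nonempty finite sets $\Omega_0,\Omega_1$ of unit vectors in $\reals^p$ with the following properties. Distinct points of $\Omega=\Omega_0\cup\Omega_1$ have inner product at most $1/2$. Consider any experiment with a seed $U$ and observations
\[
y_t=\mu_t+g_t^\top v+\sigma Z_t,
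\]
where the $Z_t$ are independent standard normals and $(\mu_t,g_t)$ is a function of $U,y_1,\dots,y_{t-1}$. Stop it at a bounded stopping time $n$ for which always $\sum_{t\le n}\|g_t\|^2\le\xi^4p^2\sigma^2$, where $0<\xi\le1/6$. For $\iota\in\{0,1\}$, let $P_\iota$ be the law when $v$ is uniform on $\Omega_\iota$, independently of the seed and noise. Then, for every event $A$ and guess $\hat v$ determined by $(U,n,y_1,\dots,y_n)$,
\begin{align}
P_\iota(A)&\le2P_\iota(A\cap\{\hat v\ne v\})+C_1\xi,\label{eq:guess}\\
|P_0(A)-P_1(A)|&\le C_1\xi.\label{eq:tv}
\end{align}
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:code}.}
\emph{The code.} By Hoeffding's inequality, a Hamming ball of radius $p/4$ covers at most a fraction $e^{-p/8}$ of $\{\pm p^{-1/2}\}^p$. Greedy selection thus gives at least $e^{p/8}$ unit vectors with inner products at most $1/2$. Two orthonormal vectors and their negatives also have this property. So we can choose $\Omega$ of size $2J$, where $J=\max\{2,\lfloor e^{p/8}/2\rfloor\}$. Note that $J\ge e^{p/8}/4$ and $2J+1\le e^p$.

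Polynomials of degree at most two on $\reals^p$ form a space of dimension $\binom{p+2}2\le2p^2$. By (F3), their positivity sets cut out at most $e^{2p^3}$ subsets $F$ of $\Omega$. Split $\Omega$ into $J$ pairs, and independently send a random member of each pair to $\Omega_0$ and the other to $\Omega_1$. By Hoeffding's inequality, a given $F$ violates
\begin{equation}\label{eq:disc}
\big||F\cap\Omega_0|-|F\cap\Omega_1|\big|\le\sqrt{6Jp^3}
\end{equation}
with probability at most $2e^{-3p^3}$. Hence some split satisfies \eqref{eq:disc} for all these $F$. Fix such a split. It does not depend on the experiment.

\emph{Likelihood ratios.} Let $\E$ denote expectation under $v=0$. For $v\in\reals^p$, the stopped data have likelihood ratio
\[
L_v=\exp\Big(\sigma^{-2}\sum_{t\le n}\big[(y_t-\mu_t)g_t^\top v-\tfrac12(g_t^\top v)^2\big]\Big),\qquad \E L_v=1 .
\]
Let $\gamma_v$ be the normal law with mean $v$ and covariance $I/(\xi^2p)$. For a unit vector $v$, $\mathrm{KL}(\gamma_v\|\gamma_0)=\xi^2p/2$. Jensen's inequality gives
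\[
\log\int L_{v'}\,\gamma_0(dv')\ge\int\log L_{v'}\,\gamma_v(dv')-\frac{\xi^2p}2
=\log L_v-\frac{\sum_{t\le n}\|g_t\|^2}{2\sigma^2\xi^2p}-\frac{\xi^2p}2\ge\log L_v-\xi^2p .
\]
So $\bar L=\max_{v\in\Omega}L_v$ satisfies $\E\bar L\le e^{\xi^2p}$. Under $P_\iota$ the data have likelihood ratio $L^\iota=J^{-1}\sum_{v\in\Omega_\iota}L_v\le\bar L$, and $\E(\bar L-L^\iota)\le e^{\xi^2p}-1$.

\emph{Guessing.} We have
\[
P_\iota(A\cap\{\hat v=v\})\le\frac{\E[1_A\bar L]}J\le\frac{P_\iota(A)+e^{\xi^2p}-1}J\le\frac{P_\iota(A)}2+4\xi^2p\,e^{(\xi^2-1/8)p}.
\]
As $\xi^2\le1/36$, the last term is at most $C\xi$. This proves \eqref{eq:guess}.

\emph{Testing.} For each outcome, $\log L_v$ is a polynomial of degree at most two in $v$. Write $L_v=\int_0^{\bar L}1\{L_v>s\}\,ds$ and apply \eqref{eq:disc} for each $s$. This gives $|L^0-L^1|\le\sqrt{6p^3/J}\,\bar L$. Also $|L^0-L^1|\le(\bar L-L^0)+(\bar L-L^1)$. Therefore
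\[
|P_0(A)-P_1(A)|\le\min\big\{2(e^{\xi^2p}-1),\ 5p^{3/2}e^{(\xi^2-1/16)p}\big\}.
\]
If $p\le1/\xi$, the first entry is at most $4\xi$. Otherwise the second is at most $C/p\le C\xi$. \hfill$\square$

\medskip
Call $\epsilon_0,\dots,\epsilon_K>0$ \emph{separated} if $\epsilon_0\le1/10$ and $\epsilon_k\le\epsilon_{k-1}/400$ for $k\in[K]$. Let $\calU$ be the set of sequences $u=(u_0,\dots,u_K)\in\Omega^{K+1}$ with at most one entry in $\Omega_1$. Define the bonus $\bon(u)=\epsilon_k/8$ if $u_k\in\Omega_1$, and $\bon(u)=0$ if there is no such entry.

\begin{lemma}[Nested Instances]\label{lem:nested}
For separated scales, there are vectors $x_b$, $x_u$ and $\theta_v$ in $\reals^d$, for $u,v\in\calU$, of norm at most 2, such that $x_b^\top\theta_v=r_l$ and the gain $G(u,v)=x_u^\top\theta_v-r_l$ has the following properties.
\begin{enumerate}
\item[(i)] $|G(u,v)|\le1/4$ and $G(v,v)=\bon(v)$.
\item[(ii)] If $u$ and $v$ first differ at index $i$, and $v_0,\dots,v_{i-1}\in\Omega_0$, then $G(u,v)\le-\epsilon_i/8$.
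\item[(iii)] With the other entries of $v$ fixed, $\theta_v$ is affine in $v_k$, and $\|\nabla_{v_k}G(u,v)\|\le3\cdot20^{k-i}\epsilon_k$. Here $i$ is the first index below $k$ at which $u$ and $v$ differ, or $i=k$ if there is none.
\end{enumerate}
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:nested}.}
Let $\beta=1/20$ and $c_{jl}=\epsilon_j\beta^{l-j}$ for $0\le j,l\le K$. Separation gives $c_{jl}\le\epsilon_i\beta^{(j-i)+(l-i)}$ for $j\ge i$, and so
\begin{equation}\label{eq:tail}
\sum_{j,l\ge i}c_{jl}\le\epsilon_i(1-\beta)^{-2}\le9\epsilon_i/8 .
\end{equation}
Put $\phi(u)=\sum_{j<l}c_{jl}u_j^\top u_l$ and $\psi(v)=\sum_{j>l}c_{jl}v_j^\top v_l+\sum_j\epsilon_j$. In $\reals^3\times\reals^p$ define
\[
x_b=(1,0,0,0),\qquad
x_u=\Big(1,\,1,\,\bon(u)-\phi(u),\,\sum_l\beta^lu_l\Big),\qquad
\theta_v=\Big(r_l,\,-\psi(v),\,1,\,\sum_j\epsilon_j\beta^{-j}v_j\Big).
\]
The norm bounds follow from \eqref{eq:tail} and $\epsilon_0\le1/10$. Expanding the inner product gives $G(u,v)=\bon(u)-\Lambda(u,v)$, where
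\begin{align*}
\Lambda(u,v)&=\phi(u)+\psi(v)-\sum_{j,l}c_{jl}v_j^\top u_l\\
&=\sum_j\epsilon_j(1-u_j^\top v_j)+\sum_{j<l}c_{jl}(u_j-v_j)^\top u_l+\sum_{j>l}c_{jl}v_j^\top(v_l-u_l).
\end{align*}
Thus $\Lambda(v,v)=0$. Suppose that $u$ and $v$ first differ at $i$. All terms with $\min\{j,l\}<i$ vanish. The term $j=l=i$ lies in $[\epsilon_i/2,2\epsilon_i]$. By \eqref{eq:tail}, the remaining terms total at most $\epsilon_i/4$ in absolute value. Hence $\Lambda(u,v)\in[\epsilon_i/4,9\epsilon_i/4]$, which proves (i). In (ii), the entries $u_0,\dots,u_{i-1}$ lie in $\Omega_0$, so $\bon(u)\le\epsilon_i/8$ and the claim follows.

For (iii), $\psi$ is affine in each $v_k$, and the first expression for $\Lambda$ gives
\[
\nabla_{v_k}\Lambda=\sum_{i\le l<k}c_{kl}(v_l-u_l)-\sum_{l\ge k}c_{kl}u_l+\sum_{j>k}c_{jk}v_j .
\]
Its norm is at most $\epsilon_k(2\beta^{i-k}+\beta)/(1-\beta)\le3\epsilon_k\beta^{i-k}$. \hfill$\square$

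\begin{lemma}[Cost of Crossing the Scales]\label{lem:cross}
Under the hypotheses of Theorem~\ref{thm:lower}, the following hold.
\begin{enumerate}
\item[(i)] $B\ge c\min\{T,D+1\}$, and $B\ge c\min\{T\epsilon,\Gamma(\epsilon,\epsilon)\}$ for every $\epsilon\in(0,1/10]$.
\item[(ii)] For all separated $\epsilon_0,\dots,\epsilon_M$ and all positive $w_1,\dots,w_M$ with sum at most 1,
\[
B\ge c\min\Big\{T\epsilon_M,\ \min_{k\in[M]}w_k^4\,\Gamma(\epsilon_{k-1},\epsilon_k)\Big\}.
\]
\end{enumerate}
\end{lemma}

\textbf{Proof of Lemma~\ref{lem:cross}.}
Take $K=0$ for (i) and $K=M$ for (ii), and put $w_0=1$. Let $\calX$ be the convex hull of $x_b$ and all the $x_u$. The baseline is always $x_b$, and the global parameter is $\theta_v$.

\emph{Step 1: reduction to one stream of observations.}
For an $M$-phase algorithm, let $\calV$ be the set of all agents. For a $Q$-round protocol, take two agents at distance $D$. Every agent is at distance at least $D/2$ from one of them. So one of the two, say $i_0$, has a set $\calV$ of at least $N/2$ agents at distance at least $D/2$. Let $a(t)=i_0$ for all $t$.

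Give the agents in $\calV$ the parameter $N\theta_v/|\calV|$ and the others the parameter 0. Let all noises be independent normals of variance $R^2$. Then
\[
y_t:=\frac1N\sum_{i\in\calV}r_t^i=x_t^\top\theta_v+\sigma Z_t,\qquad \sigma^2=\frac{|\calV|R^2}{N^2},\qquad p^2\sigma^2\ge\frac h{13}.
\]
The noises outside $\calV$, and the deviations of the noises in $\calV$ from their mean, are independent of the $Z_t$. Include them, with all the randomness of the algorithm, in the seed $U$. Every reward of round $t$ is then a function of $U$ and $y_t$, and the rewards outside $\calV$ are functions of $U$ alone.

There are integers $0=o_1\le\dots\le o_T$ with $o_t<t$, counting the observations visible in round $t$, such that:
\begin{enumerate}
\item[(V1)] $x_t$ and $o_{t+1}$ are functions of $U$ and $(y_1,\dots,y_{o_t})$;
\item[(V2)] $o_t=0$ for $t\le\lceil D/2\rceil$;
\item[(V3)] no rounds $l_0,\dots,l_{M+1}\in[T]$ satisfy $l_k\le o_{l_{k+1}}$ for all $k=0,\dots,M$.
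\end{enumerate}
For an $M$-phase algorithm, let $o_t$ be the largest $t_s<t$. Then (V1) and (V2) hold by definition. A chain as in (V3) would give $M+1$ distinct positive values of $o_t$, and there are at most $M$.

For a protocol, let $o_t$ be the largest $l\ge1$ such that rounds $l,\dots,t-1$ include at least $D/2$ communication rounds, or 0 if there is none. A message travels one edge per communication round, and only $i_0$ makes announcements. By induction on $t$, everything that $i_0$ knows at the start of round $t$ is a function of $U$ and $y_1,\dots,y_{o_t}$. This gives (V1), and (V2) is immediate. A chain as in (V3) would give $M+1$ disjoint intervals $[l_k,l_{k+1}-1]$ with at least $D/2$ communication rounds each, contrary to $Q\le MD/2$.

\emph{Step 2: a clock for each scale.}
By a fixed measurable rule, write
\[
x_t=(1-\rho_t)x_b+\sum_{u\in\calU}\nu_t(u)x_u,\qquad \nu_t\ge0,\qquad \rho_t=\sum_u\nu_t(u)\le1 .
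\]
Fix $k$, and fix the entries $v_j\in\Omega_0$ for $j\ne k$. By Lemma~\ref{lem:nested}(iii), the $y_t$ form an experiment as in Lemma~\ref{lem:code} with unknown $v_k$ and
\[
g_{k,t}=\sum_u\nu_t(u)\nabla_{v_k}G(u,v).
\]
These gradients do not depend on $v_k$. Put $\xi_k=w_k/(30C_1)$ and $I_k(t)=\sum_{l\le t}\|g_{k,l}\|^2$, and define
\[
T_k=\max\{0\le t\le T:I_k(t)\le\xi_k^4p^2\sigma^2\},\qquad \tau_k=\max\{t\in[T]:o_t\le T_k\}.
\]
Since $g_{k,t+1}$ is known after round $t$, $T_k$ is a stopping time, and Lemma~\ref{lem:code} applies to it with $\xi=\xi_k$. By (V1), the data stopped at $T_k$ determine $\tau_k$ and $x_1,\dots,x_{\tau_k}$. They therefore determine the events
\[
E_k=\{\rho_t>16m/\epsilon_k\text{ for some }t\le\tau_k\},\qquad F_k=\{\tau_k>16B/\epsilon_k\}.
\]

\emph{Step 3: both events are unlikely.}
On $E_k$, take the first such $t$, and let $\hat v\in\Omega$ maximize $\nu_t\{u:u_k=\hat v\}$. If $\hat v\ne v_k$, then mass at least $\rho_t/2$ lies on vertices with $u_k\ne v_k$. When $v_k\in\Omega_0$, Lemma~\ref{lem:nested} shows that these vertices have gain at most $-\epsilon_k/8$ and that no vertex has positive gain. Then $x_t^\top\theta_v\le r_l-\rho_t\epsilon_k/16<r_l-m$, so $x_t$ is unsafe. Validity and \eqref{eq:guess} give
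\[
P_0(E_k)\le2\delta+C_1\xi_k .
\]

For $F_k$, let $\hat v$ maximize $\sum_{t\le\tau_k}\nu_t\{u:u_k=\hat v\}$, and suppose that $v_k\in\Omega_1$. By Lemma~\ref{lem:nested}, $r^*\ge r_l+\epsilon_k/8$, while the baseline and all vertices with $u_k\ne v_k$ earn at most $r_l$. If $\hat v\ne v_k$, these points receive total mass at least $\tau_k/2$ in the first $\tau_k$ rounds. On $F_k$ the regret is then at least $\tau_k\epsilon_k/16>B$. So \eqref{eq:guess} gives $P_1(F_k)\le2\delta+C_1\xi_k$, and \eqref{eq:tv} gives
\[
P_0(F_k)\le2\delta+2C_1\xi_k .
\]

Now draw $v$ uniformly from $\Omega_0^{K+1}$, and average these bounds over the fixed entries. The probability that the guarantee of the algorithm fails, or that some $E_k$ or $F_k$ occurs, is at most
\[
\delta+4(K+1)\delta+3C_1\sum_{k=0}^K\xi_k\le0.1+0.4+0.2<1 .
\]
Fix an outcome on which none of this happens. There the baseline is optimal, and the regrets $\Delta_t=-\sum_u\nu_t(u)G(u,v)\ge0$ satisfy, for all $k$,
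\begin{equation}\label{eq:good}
\Delta_t\le m,\qquad \sum_t\Delta_t\le B,\qquad \tau_k\le\frac{16B}{\epsilon_k},\qquad
\rho_t\le\varrho_k:=\min\Big\{1,\frac{16m}{\epsilon_k}\Big\}\ \text{ for }t\le\tau_k .
\end{equation}
Note that $\varrho_k\le16\rho(\epsilon_k)$. The rest of the proof is deterministic.

\emph{Step 4: proof of (i).}
By (V2), $\tau_0\ge\min\{T,\max\{1,D/2\}\}$. Taking $\epsilon_0=1/10$ in \eqref{eq:good} gives the first claim.

Now take $\epsilon_0=\epsilon$. If $\tau_0=T$, then $B\ge T\epsilon/16$. Otherwise $T_0<o_{\tau_0+1}\le\tau_0$, so $I_0(\tau_0)>ch$. Lemma~\ref{lem:nested}(iii) gives $\|g_{0,t}\|\le3\epsilon\rho_t$. By \eqref{eq:good}, $I_0(\tau_0)\le144\,\epsilon\varrho_0^2B\le ChB/\Gamma(\epsilon,\epsilon)$. The second claim follows.

\emph{Step 5: proof of (ii).}
If some $\tau_k=T$, then $B\ge T\epsilon_M/16$. Otherwise $o_{\tau_k+1}\ge T_k+1$ for every $k$. If also $T_k\ge\tau_{k-1}$ for all $k\in[M]$, then the rounds $l_0=T_0+1$ and $l_{k+1}=\tau_k+1$ would violate (V3). So some $k\in[M]$ has $T_k<\tau_{k-1}$, and hence
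\begin{equation}\label{eq:much}
I_k(\tau_{k-1})>\xi_k^4p^2\sigma^2\ge c\,w_k^4h .
\end{equation}

We bound the left side from above. For a vertex $u$, let $i$ be as in Lemma~\ref{lem:nested}(iii). If $i\ge k-1$, then $400^{k-i}\le400$. If $i<k-1$, separation and Lemma~\ref{lem:nested}(ii) give $400^{k-1-i}\le\epsilon_i/\epsilon_{k-1}\le8|G(u,v)|/\epsilon_{k-1}$. In both cases
\[
\|\nabla_{v_k}G(u,v)\|^2\le3600\,\epsilon_k^2\big(1+8|G(u,v)|/\epsilon_{k-1}\big).
\]
By the Cauchy--Schwarz inequality,
\[
\|g_{k,t}\|^2\le3600\,\epsilon_k^2\,\rho_t\big(\rho_t+8\Delta_t/\epsilon_{k-1}\big).
\]
Over the rounds $t\le\tau_{k-1}$, \eqref{eq:good} gives $\rho_t\le\varrho_{k-1}$, $\sum_t\rho_t\le16\varrho_{k-1}B/\epsilon_{k-1}$ and $\sum_t\Delta_t\le\min\{B,m\tau_{k-1}\}\le\varrho_{k-1}B$. Therefore
\[
I_k(\tau_{k-1})\le C\,\frac{\epsilon_k^2\varrho_{k-1}^2B}{\epsilon_{k-1}}\le\frac{ChB}{\Gamma(\epsilon_{k-1},\epsilon_k)}.
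\]
Comparison with \eqref{eq:much} proves (ii). \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:lower}.}
It suffices to prove the bound for $\Phi=\Phi_M(h_0)$, $D$ and $d$ separately. Lemma~\ref{lem:cross}(i) handles $D$.

\emph{The term $\Phi$.} Apply Lemma~\ref{lem:cross}(i) with $\epsilon=1/10$ and with $\epsilon=\min\{1/10,\sqrt{h/T}\}$. This gives
\[
B\ge c\min\{T,\ \sqrt{hT}+h/m^2\}.
\]
We may therefore assume that $T>h/m^2$ and $\Phi\ge6400^2(\sqrt{hT}+h/m^2)$. Let $e_s$ be the sequence \eqref{eq:orbit} for $h=h_0$. By Lemma~\ref{lem:schedule}(i), $\Phi/T\le e_{s-1}\le1$, so
\[
\frac{e_s}{e_{s-1}}=\max\Big\{\sqrt{\frac{he_{s-1}}{m^2\Phi}},\sqrt{\frac h{\Phi e_{s-1}}}\Big\}\le\frac1{6400}.
\]
Let $j$ be the first index with $e_j\le m$, or $j=M$ if there is none. Define
\[
b_s=\begin{cases}\min\{s,j-s\},&0\le s\le j,\\-\min\{s-j,M-s\},&j\le s\le M,\end{cases}
\qquad \epsilon_s=\frac{16^{b_s}e_s}{10},\qquad w_s=\frac{2^{-|b_s|}}8 .
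\]
Since $b_0=0$ and $|b_s-b_{s-1}|\le1$, these scales are separated. Each value of $|b_s|$ occurs at most four times for $s\in[M]$, so $\sum_{s\in[M]}w_s\le1$. Since $b_M=0$, we have $T\epsilon_M=\Phi/10$.

For $1\le s\le j$ we have $e_{s-1}>m$ and $\Phi=he_{s-1}^3/(m^2e_s^2)$. For $s>j$ we have $\Phi=he_{s-1}/e_s^2$. By \eqref{eq:Gamma},
\[
\Gamma(\epsilon_{s-1},\epsilon_s)\ge\begin{cases}16^{3b_{s-1}-2b_s}\,\Phi/10,&s\le j,\\ 10\cdot16^{b_{s-1}-2b_s}\,\Phi,&s>j.\end{cases}
\]
Both expressions are at least $16^{|b_s|-3}\Phi/10$. Hence $w_s^4\Gamma(\epsilon_{s-1},\epsilon_s)\ge c\Phi$ for all $s\in[M]$, and Lemma~\ref{lem:cross}(ii) gives $B\ge c\Phi$.

\emph{The term $d$.} Let $\calX=\{(1,z):z\in\reals^{d-1},\|z\|\le1\}$, with baseline $(1,0)$. Give every agent the parameter $(r_l,v/4)$, where $v$ is uniform on the unit sphere. Put $n=\min\{T,\lfloor(d-1)/8\rfloor\}$ and write $x_t=(1,z_t)$. Orthonormalize $z_1,\dots,z_n$ in order to obtain $q_1,\dots,q_n$, choosing a new direction by a fixed rule whenever $z_t$ adds none.

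Condition on the seed, the noise and $q_1^\top v,\dots,q_{t-1}^\top v$. Then $q_t$ is fixed, and the remaining part of $v$ is isotropic in a space of dimension $d-t$. The conditional mean of $(q_t^\top v)^2$ is thus $(1-\sum_{l<t}(q_l^\top v)^2)/(d-t)$. By induction, its mean is $1/(d-1)$. By Markov's inequality, $\sum_{t\le n}(q_t^\top v)^2\le1/4$ with probability at least $1/2$. On that event $z_t^\top v\le1/2$ for all $t\le n$, so $\calR(T)\ge n/8$. Since $\delta<1/2$, we get $B\ge n/8$. Together with $B\ge c$ from Lemma~\ref{lem:cross}(i), this gives $B\ge c\min\{T,d\}$. \hfill$\square$

\medskip
\textbf{Proof of Corollary~\ref{cor:rounds}.}
For $h>0$, let $Z=\max\{\sqrt{T/h},m^{-2}\}$ and $H_j=2^{M+1-j}+(3/2)^j-2$. The $j$th term of \eqref{eq:Phi} is at most $hZ^{1+1/H_j}$, with equality if $T=h/m^4$. The functions $2^{M-j}$ and $(3/2)^j$ cross at $j_0=M\log_32$, where both equal $2^{M/\chi}$. We have $H_j\ge\max\{2^{M-j},(3/2)^j\}$ for $j\in[M]$, and $\lceil j_0\rceil\in[M]$. Hence
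\[
2^{M/\chi}\le\min_{j\in[M]}H_j\le4\cdot2^{M/\chi}.
\]

For (i), take $h=h_\delta$. If $T\le h/m^2$, then \eqref{eq:new} follows from $\calR(T)\le T$. Otherwise $Z\le T/h$ and $2^{M/\chi}\ge\log_2(T/h)$, so $\Phi_M(h)\le2hZ$. Now apply Theorem~\ref{thm:upper}.

For (ii), take $h=h_0$. The term $j=1$ gives $\min\{T,\Phi_M(h)\}\ge\sqrt{hT}\,(T/h)^{2^{-M-2}}$. If $T=h/m^4$, the display above gives $\min\{T,\Phi_M(h)\}\ge\sqrt{hT}\,(T/h)^{2^{-M/\chi}/8}$. Apply Theorem~\ref{thm:lower} and take logarithms twice. \hfill$\square$

\section{Examples}\label{sec:examples}

We illustrate the results by evaluating \eqref{eq:Phi}. No simulations are involved.

\subsection{Small Communication Budgets}
For one and two consensus phases,
\[
\Phi_1(h)=\Big(\frac{hT^2}{m^2}\Big)^{1/3},\qquad
\Phi_2(h)=\max\Big\{\Big(\frac{h^3T^4}{m^2}\Big)^{1/7},\Big(\frac{h^5T^4}{m^{10}}\Big)^{1/9}\Big\}.
\]
Since $h$ is proportional to $1/N$, the gain from collaboration at long horizons is $N^{1/3}$ with one phase and $N^{3/7}$ with two.

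\subsection{Effect of Conservativeness Level}
Take $m=(h/T)^{1/4}$. Then $h/m^2=\sqrt{hT}$, so with unlimited communication the constraint costs only a constant factor. Table~\ref{tab:exp} shows that under a fixed budget the same constraint costs a power of $T/h$.

\begin{table}[h]
\centering
\caption{Exponent of $T/h$ in $\Phi_M(h)/h$.}
\label{tab:exp}
\begin{tabular}{c|cccccc}
\hline
$M$ & 1 & 2 & 3 & 4 & 5 & $\infty$\\
\hline
$m$ constant & $2/3$ & $4/7$ & $8/15$ & $16/31$ & $32/63$ & $1/2$\\
$m=(h/T)^{1/4}$ & $5/6$ & $13/18$ & $35/54$ & $97/162$ & $129/226$ & $1/2$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

With $M$ consensus phases, the minimax regret of multi-agent stage-wise conservative linear bandits is of order $\min\{T,\Phi_M(R^2d^2/N)+D+d\}$, up to a factor $1+\log(1/\delta)/d$. Doubly logarithmically many phases give the centralized rate with additive costs for the network and for safety. With fewer phases, the safety margin enters the leading term. The lower bound requires $d\ge5$ and $\delta\le1/(10(M+1))$, and it is a worst case over action sets and over the quality of the baseline. We have not optimized constants, and we do not claim that the designs can be computed efficiently on every convex set. The exact dependence on very small $\delta$, and the trade-off when the baseline is known to be nearly optimal, are not settled here.

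\end{document}
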